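# Compression of Non-Orthogonal Joint-Diagonalization Criteria for Source Separation

Claude

*Autonomous unpublished manuscript*

**Abstract**—A joint-diagonalization criterion built on cumulants of order $R$ involves $N^{R-2}$ matrices of size $N$. We ask how many matrices are needed to reproduce it within a factor $1\pm\varepsilon$ at every real candidate mixing matrix of condition number at most $\kappa$, with neither whitening nor a model for the data. Let $\kappa$ and $\varepsilon$ be fixed. For the least-squares criterion and for the scale-invariant criterion, we prove that $O(\log N)$ Gaussian combinations of the cumulant matrices suffice, whatever orders are mixed, and that this growth is optimal. For an arbitrary set of real matrices, $O(\log^{11}N)$ combinations suffice. This covers canonical polyadic fitting with two well-conditioned factors of full column rank. The hidden factor is polynomial in $\kappa$ and $1/\varepsilon$ for the scale-invariant criterion, and is $(2\kappa/\varepsilon)^{O(\kappa^2)}$ for least squares. In contrast, the plain off-diagonal criterion can require $\Omega(N)$ matrices, however they are chosen, already for $\kappa=2$ and a small fixed $\varepsilon$. Finally, when $R$ is also fixed, a compressed set of polylogarithmic size can be computed from $T$ samples in $(T+N)N^2\,\mathrm{polylog}\,N$ operations.

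**Index Terms**—Blind source separation, canonical polyadic decomposition, cumulants, dimension reduction, non-orthogonal joint-diagonalization.

## I. INTRODUCTION

Joint-diagonalization has been a standard route to source separation since the JADE algorithm of Cardoso and Souloumiac [1]. Moreau [2] showed that the JADE contrast extends to cumulants of every order $R\ge3$, and to mixtures of orders, while remaining a joint-diagonalization criterion. He also noted the price: $N$ sensors give $N^{R-2}$ matrices. The two remedies discussed in [2, Sec. IV-A] are partial. An eigendecomposition leaves $N$ matrices but relies on an exact mixing model. The symmetries of cumulants [3] need no model but leave $N(N+1)/2$ matrices at order four.

These methods also begin by whitening, which requires the noise covariance and thus weakens the immunity of cumulants to Gaussian noise. Later work dropped whitening and allowed a non-orthogonal diagonalizer. Three quadratic criteria are then in use: the off-diagonal criterion [4], the least-squares criterion [5], and the scale-invariant criterion [6]. They coincide on orthogonal matrices, and the second is the objective of the canonical polyadic (CP) decomposition.

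We ask how few matrices can replace a given set, so that a non-orthogonal criterion is preserved at all candidates simultaneously. The best such guarantee that we know is that of Cohen *et al.* [7], which gives $O(N/\varepsilon^2)$ random combinations for least squares. Kuleshov, Chaganty and Liang [8] proposed logarithmically many random projections, also in the non-orthogonal case, but their analysis is a first-order expansion around an exact decomposition. He and Kressner [9] analyze one random combination in the orthogonal case, with a loss polynomial in $N$. Uniform logarithmic bounds are known for distances [10] and for clustering costs [11].

We show that, under a bound on the condition number, the linear dependence on $N$ can be made polylogarithmic for every matrix set, and logarithmic for cumulant matrices. This holds for two of the three criteria. For the off-diagonal criterion it is false, although that criterion is within a bounded factor of the other two.

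Several ideas in the proofs come from elsewhere. Splitting the data into a best fit and a residual is used in [7]. Our moment estimate follows Buchholz [12], and our row and column splitting is in the spirit of [13]. The multiscale step adapts Bony's paraproduct [14]. It uses Shepard weights [15] on a hierarchy of landmarks inspired by [16] and [17].

Section II defines the criteria, and Section III states the upper and lower bounds. Section IV derives the upper bounds from two properties of an atomic norm. Section V treats computation from samples. The remaining proofs are in the Appendices.

## II. PROBLEM FORMULATION

The motivating model is $\mathbf x=G\mathbf s+\mathbf b\in\mathbb R^N$, with independent sources $\mathbf s$ and independent Gaussian noise $\mathbf b$. Given weights $\gamma_3,\dots,\gamma_R\ge0$, the *cumulant set* of $\mathbf x$ consists of the matrices

$$\sqrt{\gamma_q}\,\big[\mathrm{Cum}(x_i,x_j,x_{i_3},\dots,x_{i_q})\big]_{i,j},\qquad 3\le q\le R,\quad 1\le i_3,\dots,i_q\le N. \tag{1}$$

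Under the model, each of them has the form $GDG^T$ with $D$ diagonal. We never assume the model. The law of $\mathbf x$ is any law with moments of order $R$, for instance an empirical one.

More generally, a *set* is a list $\mathcal M=(M_1,\dots,M_K)$ of real $N_1\times N_2$ matrices, and $N=\max(N_1,N_2)$. We also view it as one array with entries in $\mathbb R^K$. We write

$$\|\mathcal M\|^2=\sum_k\|M_k\|_F^2,\qquad \mathcal M(u,v)=(u^TM_kv)_k\in\mathbb R^K,\qquad c\otimes X=(c_kX)_k .$$

Linear operations on matrices act on sets term by term. For a single matrix, $\|\cdot\|$ is the spectral norm, and $|\cdot|$ is the Euclidean norm of a vector.

Let $\Phi$ be an $m\times K$ matrix with independent $\mathcal N(0,1/m)$ entries. The *compressed set* $\Phi\mathcal M$ consists of the $m$ matrices $\sum_k\Phi_{jk}M_k$.

Fix $\kappa\ge1$ and $1\le r\le\min(N_1,N_2)$. Let $\mathcal K_\kappa$ be the class of pairs $(A,B)\in\mathbb R^{N_1\times r}\times\mathbb R^{N_2\times r}$ of rank $r$ whose condition numbers are at most $\kappa$. Their columns are denoted by $a_i$ and $b_i$. When $N_1=N_2=r$, let $\mathcal K^s_\kappa$ be the subclass with $B=A$.

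Throughout, $0<\varepsilon,\delta<1$, and $C$ is an absolute constant that may change from line to line. The notation $X\lesssim Y$ means $X\le(2\kappa)^CY$.

## III. COMPRESSION OF THE CRITERIA

### A. Recalls

Let $\Pi$ be the orthogonal projection onto the span of the matrices $a_ib_i^T$. An oblique projection onto the same space is

$$\Pi'X=A\,\mathrm{ddiag}(A^+XB^{+T})B^T,$$

where $+$ denotes the pseudoinverse and $\mathrm{ddiag}$ keeps the diagonal. Put $\mathrm{off}\,X=X-\mathrm{ddiag}\,X$.

**Definition 1:** The least-squares and scale-invariant criteria are

$$J_{\rm ls}=\|(I-\Pi)\mathcal M\|^2,\qquad J_{\rm inv}=\|(I-\Pi')\mathcal M\|^2 .$$

For square $A=B$, the off-diagonal criterion is $J_{\rm off}=\|\mathrm{off}(A^{-1}\mathcal MA^{-T})\|^2$.

The first two do not depend on the scale of $A$ and $B$. In proving upper bounds we therefore take all singular values of $A$ and $B$ in $[1,\kappa]$. One always has $J_{\rm ls}\le J_{\rm inv}$, and on $\mathcal K^s_\kappa$ this normalization gives

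$$J_{\rm off}\le J_{\rm ls}\le J_{\rm inv}\le\kappa^4J_{\rm off}. \tag{2}$$

For orthogonal $A=B$, all three equal $\|\mathcal M\|^2$ minus the criterion of [2, Def. 2].

**Definition 2:** A set $\tilde{\mathcal M}$ is an *$\varepsilon$-substitute* of $\mathcal M$ for a criterion $J$ on a class if, at every $(A,B)$ of that class,

$$|J(A,B;\tilde{\mathcal M})-J(A,B;\mathcal M)|\le\varepsilon\,J(A,B;\mathcal M).$$

A minimizer for the substitute is then within a factor $(1+\varepsilon)/(1-\varepsilon)$ of the minimum for $\mathcal M$ over that class.

### B. Arbitrary Sets and Cumulants of Mixed Orders

For a suitable absolute constant $C$, put

$$F_J=(2\kappa)^C\varepsilon^{-2}\quad\text{if }J=J_{\rm inv},\qquad F_J=(2\kappa/\varepsilon)^{C\kappa^2}\quad\text{if }J=J_{\rm ls}.$$

**Proposition 1:** Let $\mathcal M$ be any set, and let $J$ be $J_{\rm inv}$ or $J_{\rm ls}$. If

$$m\ge F_J\,\log^{10}(2r+1)\,\log(2N/\delta),$$

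then with probability at least $1-\delta$, $\Phi\mathcal M$ is an $\varepsilon$-substitute of $\mathcal M$ for $J$ on $\mathcal K_\kappa$.

**Proposition 2:** Let $\mathcal M$ be a cumulant set, with any orders and weights, and let $J$ be $J_{\rm inv}$ or $J_{\rm ls}$. If

$$m\ge F_J\log(2N/\delta),$$

then with probability at least $1-\delta$, $\Phi\mathcal M$ is an $\varepsilon$-substitute of $\mathcal M$ for $J$ on $\mathcal K^s_\kappa$.

*Proof:* Both statements are proved in Section IV.

No small-noise, eigengap or identifiability assumption is made, and the error is purely relative.

Proposition 1 also covers the least-squares fit of $K$ tensors of order $p$ by $p$ factor matrices of full column rank and condition number at most $\kappa$. Unfold the tensors along the first mode, normalize the columns of the last $p-2$ factors, and let $B$ be the Khatri–Rao product of the last $p-1$ factors. Then $B^TB$ is the entrywise product of the Gram matrix of the second factor with a correlation matrix. Hence $B$ has condition number at most $\kappa$. This is the non-orthogonal form of [2, Def. 3].

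### C. Limits of Compression

In view of (2), one might expect the same result for $J_{\rm off}$. It fails, even for substitutes chosen with full knowledge of the data.

**Proposition 3:** For every $N\ge2$, there is a white, finitely valued random vector whose $N$ third-order cumulant matrices have the following property. Any $\varepsilon$-substitute for $J_{\rm off}$ on $\mathcal K^s_2$ made of $m$ symmetric matrices satisfies

$$m\ge(1-C\sqrt\varepsilon)(N-1).$$

Moreover, the logarithm in Proposition 2 and the bound on the condition number in Proposition 1 are both needed.

**Proposition 4:** Let $N\ge2$, and let $J$ be $J_{\rm inv}$ or $J_{\rm ls}$.

a) There is a cumulant set for which every $\frac12$-substitute on $\mathcal K^s_1$ made of $m$ symmetric matrices has $m\ge\log_5N$.

b) There is a set of symmetric matrices for which every $\frac14$-substitute on $\mathcal K^s_\kappa$ made of $m$ linear combinations of them has $m>\min\{\kappa^2/9,(N-1)/4\}$.

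*Proof:* See Appendix A for both propositions.

## IV. LINKS WITH AN ATOMIC NORM

We construct a norm whose unit ball is handled well by $\Phi$. We then show that the residuals of all well-conditioned fits are small in that norm.

### A. Dictionaries and Atoms

A set $\mathcal Z$ is *balanced* if $\sum_kZ_kZ_k^T\preceq I$ and $\sum_kZ_k^TZ_k\preceq I$. A finite family of vectors $(f_j)$ is *Bessel* if $\sum_jf_jf_j^T\preceq I$.

A *dictionary* consists of a balanced set $\mathcal Z$ with $N_1$ rows, a balanced set $\mathcal Z'$ with $N_2$ rows, and a finite subset $\Theta_0$ of the unit ball of $\mathbb R^K$. It defines the symmetric matrices

$$S_k=\begin{pmatrix}0&Z_k\\Z_k^T&0\end{pmatrix}\oplus\begin{pmatrix}0&Z'_k\\Z_k'^T&0\end{pmatrix}\oplus\mathrm{diag}(\theta_k)_{\theta\in\Theta_0},\qquad \sum_kS_k^2\preceq I .$$

Their dimension $d$ is the *size* of the dictionary. Let $\Theta$ be the convex hull of the vectors $(u^TS_kv)_k$ with $|u|,|v|\le1$. It is symmetric and contains $\Theta_0$.

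**Definition 3:** An *atom* is a set of one of the following three kinds.

- *Left:* $(Z_kW)_k$, with $\|W\|_F\le1$.
- *Right:* $((Z'_kW)^T)_k$, with $\|W\|_F\le1$.
- *Central:* $\sum_j\omega_j\theta_j\otimes f_jg_j^T$, where $\omega_j\ge0$, $\theta_j\in\Theta$, the families $(f_j)$ and $(g_j)$ are Bessel, and $\sum_j\omega_j^2|f_j|^2\le1$, $\sum_j\omega_j^2|g_j|^2\le1$.

The quantity $\|\mathcal X\|_{\rm at}\in[0,\infty]$ is the infimum of $\sum_j|t_j|$ over finite decompositions $\mathcal X=\sum_jt_j\mathcal X_j$ into atoms.

**Proposition 5:** Fix a dictionary of size $d$.

a) Let $0<\eta\le1$ and $m\ge C\eta^{-2}\log(2d/\delta)$. With probability at least $1-\delta$, every set $\mathcal X$ satisfies

$$\big|\,\|\Phi\mathcal X\|^2-\|\mathcal X\|^2\big|\le\eta\|\mathcal X\|_{\rm at}^2 . \tag{3}$$

b) If $(u_i),(v_i),(f_i),(g_i)$ are Bessel, then the map $\mathcal X\mapsto\sum_i\mathcal X(u_i,v_i)\otimes f_ig_i^T$ does not increase $\|\cdot\|_{\rm at}$.

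*Proof:* See Appendix B.

### B. Atomic Norm of the Residuals

**Proposition 6:** There is a dictionary of size at most $(2N)^C$, depending only on $\mathcal M$, $r$ and $\kappa$, with the following property. For each $(A,B)\in\mathcal K_\kappa$, there are $c_1,\dots,c_r\in\mathbb R^K$ such that $\mathcal R=\mathcal M-\sum_ic_i\otimes a_ib_i^T$ satisfies

$$\|\mathcal R\|\le\beta\ell,\qquad\|\mathcal R\|_{\rm at}\le\beta\Gamma\ell . \tag{4}$$

Here $\ell^2=J_{\rm ls}(A,B;\mathcal M)$, $\beta=(2\kappa)^C$ and $\Gamma=\log^{5/2}(2r+1)$. For a cumulant set and the class $\mathcal K^s_\kappa$, one may take $\Gamma=1$.

*Proof:* See Appendix C.

### C. Proof of Propositions 1 and 2

Take the dictionary of Proposition 6 and suppose that (3) holds. This event does not depend on $(A,B)$. Fix $(A,B)$ and the corresponding $\mathcal R$, and let $\tilde J$ denote a criterion evaluated on $\Phi\mathcal M$.

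Consider $J_{\rm inv}$ first. The columns of $A^{+T}$, $B^{+T}$, $A/\kappa$ and $B/\kappa$ are Bessel. By Proposition 5b), $\Pi'$ multiplies the atomic norm by at most $\kappa^2$. Since $(I-\Pi')\mathcal M=(I-\Pi')\mathcal R$, (3) gives

$$|\tilde J_{\rm inv}-J_{\rm inv}|\le\eta(2\kappa^2\beta\Gamma)^2\ell^2 .$$

As $\ell^2\le J_{\rm inv}$, it suffices to take $\eta=\varepsilon/(2\kappa^2\beta\Gamma)^2$.

For $J_{\rm ls}$, consider the operator

$$\Omega X=\kappa^{-4}\sum_i(a_i^TXb_i)\,a_ib_i^T .$$

It does not increase the atomic norm. It is self-adjoint and has the same range as $\Pi$. Its nonzero eigenvalues lie in $[\kappa^{-4},1]$, because $|c|\le\|A\,\mathrm{diag}(c)B^T\|_F\le\kappa^2|c|$. With $T_h$ the Chebyshev polynomial of degree $h$, let

$$p(x)=\frac{T_h(1+2\kappa^{-4}-2x)}{T_h(1+2\kappa^{-4})}.$$

Then $p(0)=1$ and $|p|\le\tau:=2(1+2\kappa^{-2})^{-h}$ on $[\kappa^{-4},1]$. By the three-term recurrence, the absolute values of the coefficients of $p$ sum to at most $11^h$. Hence $\mathcal R_1=p(\Omega)\mathcal R$ satisfies $\|\mathcal R_1\|_{\rm at}\le11^h\beta\Gamma\ell$. Since $\Omega$ commutes with compression,

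$$0\le\|\mathcal R_1\|^2-J_{\rm ls}\le\tau^2\|\mathcal R\|^2,\qquad0\le\|\Phi\mathcal R_1\|^2-\tilde J_{\rm ls}\le\tau^2\|\Phi\mathcal R\|^2 .$$

If $\eta\Gamma^2\le1$, then (3) and (4) give $\|\Phi\mathcal R\|^2\le2\beta^2\ell^2$. Therefore

$$|\tilde J_{\rm ls}-J_{\rm ls}|\le(2\tau^2+121^h\eta\Gamma^2)\,\beta^2J_{\rm ls}.$$

Choose $h\le C\kappa^2\log(2\kappa/\varepsilon)$ with $\tau^2\le\varepsilon/(4\beta^2)$, and then $\eta=\varepsilon/(2\cdot121^h\beta^2\Gamma^2)$.

In both cases, the hypothesis of Proposition 5a) holds when $m\ge F_J\Gamma^4\log(2N/\delta)$. ∎

## V. COMPUTATION FROM THE DATA

Forming the set (1) directly from $T$ samples takes on the order of $TN^R$ operations. This can be avoided. Let $\mathsf C_q$ be the cumulant tensor of order $q$ of the empirical distribution. For a standard circular Gaussian vector $z\in\mathbb C^N$, put

$$M(z)=\sqrt2\,\mathrm{Re}\sum_{q=3}^R\sqrt{\frac{\gamma_q}{(q-2)!}}\;\mathsf C_q(\cdot,\cdot,z,\dots,z). \tag{5}$$

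The algorithm draws $m_1=O(N\log^{R-1}(2N))$ independent vectors $z_j$. It then applies Proposition 1 to the matrices $M(z_j)/\sqrt{m_1}$, without forming them individually.

**Proposition 7:** Fix $R,\kappa,\varepsilon,\delta$. With probability at least $1-\delta$, this algorithm returns $O(\log^{11}(2N))$ matrices that form an $\varepsilon$-substitute of the empirical cumulant set, for both $J_{\rm ls}$ and $J_{\rm inv}$ on $\mathcal K^s_\kappa$. It uses $O((T+N)N^2\log^{R+10}(2N))$ arithmetic operations and Gaussian draws.

*Proof:* See Appendix D.

## VI. CONCLUSION

With a bounded condition number, logarithmically many matrices reproduce the least-squares and scale-invariant criteria of any mixture of cumulant orders. Polylogarithmically many do so for any matrix set. The off-diagonal criterion admits no comparable reduction.

These results concern the values of the criteria and do not provide a method for finding their global minima. The constants are large and have not been optimized. We do not know whether a single logarithm suffices in Proposition 1, or whether $F_J$ can be made polynomial in $\kappa$ for least squares.

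## APPENDIX A
## PROOFS OF PROPOSITIONS 3 AND 4

Put $n=N-1$ and number the coordinates from $0$ to $n$.

*Proposition 3.* Let $x_0$ be a uniform sign, and let $v$ be independent of $x_0$ and uniform on $\{\pm\sqrt n\,e_k\}_{k=1}^n$. Put $(x_1,\dots,x_n)=\sqrt{1+x_0}\,v$. The resulting vector is centered and white. Its third-order cumulant matrices are

$$M_0=I-e_0e_0^T,\qquad M_k=e_0e_k^T+e_ke_0^T\quad(1\le k\le n).$$

Let $\tilde M_1,\dots,\tilde M_m$ be a substitute. For a Haar orthogonal matrix $U$ and a symmetric matrix $Y$ with traceless part $Y^\circ$,

$$\mathbb E\|\mathrm{off}(UYU^T)\|_F^2=\tfrac N{N+2}\|Y^\circ\|_F^2 .$$

Introduce the symmetric bilinear form

$$b(Q,Q')=\sum_k\Big[\mathrm{tr}(M_kQM_kQ')-\tfrac1N\mathrm{tr}(M_kQ)\,\mathrm{tr}(M_kQ')\Big],$$

and define $\tilde b$ likewise. Let $I\preceq Q\preceq3I$. Averaging the substitute inequality over $A^{-1}=UQ^{1/2}$ gives

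$$|b(Q,Q)-\tilde b(Q,Q)|\le\varepsilon\, b(Q,Q)\le27\varepsilon n .$$

For orthogonal projections $P,P'$, apply this to $I$, $I+P$, $I+P'$ and $I+P+P'$. Polarization yields

$$|b(P,P')-\tilde b(P,P')|\le54\varepsilon n. \tag{6}$$

Let $P_0=e_0e_0^T$ and $\alpha_j=(\tilde M_j)_{00}$. We have $b(P_0,P_0)=0$ and $\tilde b(P_0,P_0)=(1-1/N)\sum_j\alpha_j^2$, so $\sum_j\alpha_j^2\le108\varepsilon n$. Also,

$$\sum_j\|\tilde M_j^\circ\|_F^2=\tilde b(I,I)\le6n,\qquad\|\tilde M_j\|\le|\alpha_j|+2\|\tilde M_j^\circ\|_F .$$

Let $P_1$ project onto the orthogonal complement of $e_0,\tilde M_1e_0,\dots,\tilde M_me_0$. Then $b(P_0,P_1)=\mathrm{rank}\,P_1\ge n-m$, whereas

$$|\tilde b(P_0,P_1)|=\Big|\tfrac1N\sum_j\alpha_j\mathrm{tr}(\tilde M_jP_1)\Big|\le\sum_j|\alpha_j|\,\|\tilde M_j\|\le C\sqrt\varepsilon\,n .$$

By (6), $n-m\le C\sqrt\varepsilon\,n$. ∎

*Proposition 4a).* Independent components with unit third cumulants give $M_k=e_ke_k^T$. The criterion vanishes at $A=I$, so a substitute is diagonal, with diagonal entries $d_i\in\mathbb R^m$. A rotation by $\pi/4$ in the plane $(i,j)$ gives the value $1$ for $\mathcal M$ and $|d_i-d_j|^2/2$ for the substitute. Thus $1\le|d_i-d_j|\le\sqrt3$. Comparing volumes of balls gives $N\le(1+2\sqrt3)^m\le5^m$. ∎

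*Proposition 4b).* Take $M_k=e_0e_k^T+e_ke_0^T$ for $1\le k\le n$, and suppose that $m\le\min\{\kappa^2/9,n/4\}$. The combinations have the form $e_0v_j^T+v_je_0^T$ with $v_j\perp e_0$.

Choose an orthonormal basis $f_1,\dots,f_n$ of $e_0^\perp$ such that all $v_j$ lie in the span of $f_1,\dots,f_m$. Let $P$ project onto this span and put $f=f_1+\dots+f_m$. By averaging over the signs of the $f_i$, we can arrange that $\sum_j\langle v_j,f\rangle^2\ge\sum_j|v_j|^2$. Let

$$A_0=[e_0,f_1,\dots,f_n],\qquad A_1=[\sqrt m\,e_0,\ e_0+f_1,\dots,e_0+f_m,\ f_{m+1},\dots,f_n].$$

Then $\|A_1\|^2\le3m$ and $\|A_1^{-1}\|^2\le3$, so $A_1$ is admissible.

A matrix $e_0v^T+ve_0^T$ with $v\perp e_0$ contributes $2|v|^2$ to either criterion at $A_0$. At $A_1$, it contributes $2|v|^2+4\langle v,f\rangle^2$ to $J_{\rm inv}$ and $2|v|^2-\frac43|Pv|^2$ to $J_{\rm ls}$. The ratios $J(A_1)/J(A_0)$ are therefore as follows.

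| | Original set | Substitute |
|---|---|---|
| $J_{\rm inv}$ | at most $3/2$ | at least $3$ |
| $J_{\rm ls}$ | at least $5/6$ | $1/3$ |

A $\frac14$-substitute changes such a ratio by a factor of at most $5/3$, which is a contradiction. ∎

## APPENDIX B
## PROOF OF PROPOSITION 5

For each atom $\mathcal X$ there is a matrix $W$ with $\|W\|_F\le1$ such that

$$\mathcal X(u,v)\in|u||Wv|\,\Theta\ \text{ for all }u,v,\qquad\text{or}\qquad\mathcal X(u,v)\in|Wu||v|\,\Theta\ \text{ for all }u,v. \tag{7}$$

This is immediate for left and right atoms. For a central atom, let $W$ have rows $\omega_jf_j^T$ and use $\sum_j\omega_j|\langle f_j,u\rangle\langle g_j,v\rangle|\le|Wu||v|$.

*Part b).* Vectors of a Bessel family have norm at most one. By (7), an atom therefore satisfies $\mathcal X(u_i,v_i)=\omega_i\theta_i$ with $\theta_i\in\Theta$ and $\sum_i\omega_i^2\le1$. Its image is a central atom, which proves b).

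*Part a).* Put $\Delta=\Phi^T\Phi-I$. Let $(X_k)$ and $(X'_k)$ be balanced sets of symmetric matrices of dimension $d'$, and let $Y=\sum_{k,k'}\Delta_{kk'}X_kX'_{k'}$. We claim that for every integer $q\ge1$,

$$\mathbb E\,\mathrm{tr}(Y^TY)^q\le d'\,\mathbb E(\chi_m^2/m-1)^{2q}. \tag{8}$$

By Wick's formula,

$$\mathbb E\prod_{i=1}^{2q}\Delta_{k_{2i-1}k_{2i}}=\sum_\pi c_\pi\prod_{\{a,b\}\in\pi}\mathbf 1[k_a=k_b],$$

where $\pi$ runs over the pairings of $4q$ positions. The coefficients $c_\pi$ are nonnegative and independent of $K$, because centering only removes the pairings that contain some pair $\{2i-1,2i\}$. The case $K=1$ shows that $\sum_\pi c_\pi=\mathbb E(\chi_m^2/m-1)^{2q}$.

For fixed $\pi$, the corresponding sum of matrix products is a product of contractions. Indeed, read the product from right to left. The first letter of a pair creates a tensor factor $\mathbb R^K$, through $v\mapsto\sum_kX_kv\otimes e_k$ or its primed version. The second letter removes that factor, through the adjoint of such a map. The trace is thus at most $d'$, and (8) follows.

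The $L^{2q}$ norm of $\chi^2_m/m-1$ is at most $C(\sqrt{q/m}+q/m)$. Apply (8) and Markov's inequality with $q=\lceil\log(2d/\delta)\rceil$, first to $X_k=X'_k=S_k$ and then to $X_k=S_k\otimes I$, $X'_k=I\otimes S_k$. With probability at least $1-\delta$,

$$\Big\|\sum\Delta_{kk'}S_kS_{k'}\Big\|\le\eta,\qquad\Big\|\sum\Delta_{kk'}S_k\otimes S_{k'}\Big\|\le\eta . \tag{9}$$

The second bound implies $|\langle\theta,\Delta\theta'\rangle|\le\eta$ for all $\theta,\theta'\in\Theta$.

Write $[\mathcal X,\mathcal Y]=\sum\Delta_{kk'}\langle X_k,Y_{k'}\rangle$, so that $[\mathcal X,\mathcal X]=\|\Phi\mathcal X\|^2-\|\mathcal X\|^2$. It remains to check that $|[\mathcal X,\mathcal Y]|\le\eta$ for any two atoms.

- For two left atoms, the value is $\langle W,(\sum\Delta_{kk'}Z_k^TZ_{k'})W'\rangle$. The middle matrix is a block of the first matrix in (9). Two right atoms are treated in the same way.
- For a left and a right atom, the value is $\langle W'^T,\sum\Delta_{kk'}Z_kWZ'_{k'}\rangle$. The map acting on $W$ has matrix $\sum\Delta_{kk'}Z_k\otimes Z_{k'}'^T$, which is a submatrix of the second matrix in (9).
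- If $\mathcal Y$ is central and $\mathcal X$ satisfies the first alternative of (7), then
$$|[\mathcal X,\mathcal Y]|=\Big|\sum_j\omega_j\langle\mathcal X(f_j,g_j),\Delta\theta_j\rangle\Big|\le\eta\sum_j\omega_j|f_j||Wg_j|\le\eta$$
by the Cauchy–Schwarz inequality. The second alternative is symmetric. ∎

## APPENDIX C
## PROOF OF PROPOSITION 6

Let $(\hat A,\hat B)$ minimize $J_{\rm ls}$ over the class considered, which is compact after normalization. Its residual has norm at most $\ell$, whichever pair $(A,B)$ is under consideration.

We use three elementary facts. If $\mathcal Z^0$ and $\mathcal Z^1$ are balanced, so is $([Z_k^0,Z_k^1]/\sqrt2)_k$. Multiplication by a contraction preserves balancedness. Finally, Schur's inequality states that

$$\big\|[\langle p_j,p'_i\rangle X_{ji}]_{j,i}\big\|\le\|X\|\qquad\text{if all }|p_j|,|p'_i|\le1. \tag{10}$$

### A. A Fixed Residual

**Lemma 1:** Every set $\mathcal E$ can be written as $E_k=Z^0_kW+(Z_k'^0W')^T$, where $\mathcal Z^0$ and $\mathcal Z'^0$ are balanced with at most $N$ columns, and $\|W\|_F,\|W'\|_F\le3\|\mathcal E\|$.

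*Proof:* For $i\in\mathbb Z$, let $P_i$ and $Q_i$ be the spectral projections of $\sum E_kE_k^T$ and $\sum E_k^TE_k$ for the interval $(2^{i-1},2^i]$. Put

$$E'_k=\sum_{i\le j}P_iE_kQ_j,\qquad W=2\Big(\sum_kE_k^TE_k+\sum_kE_k'^TE'_k\Big)^{1/2},\qquad Z_k^0=E'_kW^+ .$$

Then $E'_k=Z_k^0W$, $\|W\|_F^2\le8\|\mathcal E\|^2$ and $\sum_kZ_k^{0T}Z_k^0\preceq I$. The matrix $W^2$ dominates $4\sum E_k^TE_k$ and has the same range. Hence

$$\sum_k|Z_k^{0T}v|^2\le\frac14\sum_j2^{1-j}\sum_k\Big|Q_jE_k^T\sum_{i\le j}P_iv\Big|^2\le\frac14\sum_j2^{1-j}\sum_{i\le j}2^i|P_iv|^2\le|v|^2 .$$

The same argument applies to $(E_k-E'_k)^T=\sum_{j<i}Q_jE_k^TP_i$. ∎

### B. Cumulant Sets

Separating the index $i_3$ in (1), write $\mathbb R^K=\mathbb R^N\otimes\mathbb R^{K'}$. Then $\mathcal M$ is a symmetric third-order tensor with entries in $\mathbb R^{K'}$. Apply $\hat A^{-1}$ to its three modes. The entries whose first two indices differ now have total squared norm at most $\ell^2$. By symmetry, the nondiagonal entries have total squared norm at most $2\ell^2$. With $\mu_j$ the diagonal entries, we obtain

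$$\mathcal M=\sum_j\lambda_j\otimes\hat a_j\hat a_j^T+\mathcal E,\qquad\lambda_j=\hat a_j\otimes\mu_j,\qquad\|\mathcal E\|\lesssim\ell .$$

Let $w_j=A^{-1}\hat a_j$. The set $\sum_j\lambda_j\otimes\mathrm{off}(w_jw_j^T)$ has norm at most $\ell+\|\mathcal E\|$. Since the singular values of $\hat A$ are at least one,

$$\sum_j|\mu_j|^2\|\mathrm{off}(w_jw_j^T)\|_F^2\lesssim\ell^2 .$$

Write $w_j=t_je_{i(j)}+w'_j$, where $t_j$ is a coordinate of $w_j$ of largest modulus. Then

$$\|\mathrm{off}(w_jw_j^T)\|_F^2\ge|w_j|^2|w'_j|^2\ge\kappa^{-2}|w'_j|^2 .$$

The matrix with columns $t_je_{i(j)}$ has orthogonal rows of norm at most $\kappa$. Therefore the vectors $\xi_j=Aw'_j=\hat a_j-t_ja_{i(j)}$ satisfy

$$\|[\xi_1,\dots,\xi_N]\|\lesssim1,\qquad\sum_j|\lambda_j|^2|\xi_j|^2\lesssim\ell^2 . \tag{11}$$

Take

$$\mathcal R=\mathcal M-\sum_jt_j^2\lambda_j\otimes a_{i(j)}a_{i(j)}^T=\mathcal E+\sum_j\lambda_j\otimes\big(\hat a_j\xi_j^T+\xi_j\hat a_j^T-\xi_j\xi_j^T\big).$$

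By (11), $\|\mathcal R\|\lesssim\ell$.

Let $x_j=\lambda_j/|\lambda_j|$, with $x_j=0$ if $\lambda_j=0$, and put $\Theta_0=\{x_j\}$. Concatenate each set of Lemma 1 with the balanced set $\big(\kappa^{-1}\hat A\,\mathrm{diag}((x_j)_k)_j\big)_k$. This dictionary does not depend on $A$. By (11), the three sums in $\mathcal R$ are a left, a right and a central atom, each multiplied by a factor $\lesssim\ell$. Together with Lemma 1, this gives (4) with $\Gamma=1$.

### C. A Multiscale Partition

For a general set, the directions $x_j$ may cluster at many scales. The next lemma handles all of them with logarithmically many levels.

**Lemma 2:** Let $\mathcal P\subset\mathbb R^K$ be a nonempty set with at most $2^L$ points, where $L\ge2$ is an integer. For $0\le t\le L$ and $x\in\mathcal P$, there are numbers $\rho_t(x)\ge0$, unit vectors $\phi_t(x)\in\mathbb R^{\mathcal P}$ with nonnegative entries, and $K\times|\mathcal P|$ matrices $H_t(x)$ with the following properties. Put $\chi_t(x,y)=\langle\phi_t(x),\phi_t(y)\rangle$.

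1. $\chi_0(x,y)=\mathbf 1[x=y]$ and $\chi_L\equiv1$.
2. Column $w$ of $H_t(x)$ is a nonnegative multiple of $x-w$, and $\|H_t(x)\|_F^2\le5$. Moreover,
$$\chi_t(x,y)(y-x)=\rho_t(y)H_t(y)\phi_t(x)-\rho_t(x)H_t(x)\phi_t(y). \tag{12}$$
3. For $t\ge1$ and $t-1\le s\le L$,
$$(1-\chi_s(x,y))\max\{\rho_t(x),\rho_t(y)\}\le CL|x-y|. \tag{13}$$

*Proof:* We build landmarks $\mathcal P=\mathcal P_0\supset\dots\supset\mathcal P_L$. If $\mathcal P_t$ is a singleton, keep it. Otherwise, let $d(w)$ be the distance from $w\in\mathcal P_t$ to its nearest neighbor in $\mathcal P_t$. Scan the points by nondecreasing $d(w)$, and retain $w$ unless a retained point lies within distance $2d(w)$ of it.

The closed balls of radius $d(w)$ about the retained points are disjoint, and each contains at least two points of $\mathcal P_t$. Hence the retained set $\mathcal P_{t+1}$ has at most half the size of $\mathcal P_t$, and $\mathcal P_L$ is a singleton.

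Put $\rho_t(x)=\mathrm{dist}(x,\mathcal P_t)$. If $x\in\mathcal P_t$, let $\phi_t(x)=e_x$ and $H_t(x)=0$. Otherwise, let $\phi_t(x)$ be supported on $\mathcal P_t$ and proportional to $|x-w|^{-L}$, and let $H_t(x)$ have columns $\phi_t(x)_w(x-w)/\rho_t(x)$. Property 1 and (12) follow directly. The landmarks within $2\rho_t(x)$ of $x$ contribute at most $4$ to $\|H_t(x)\|_F^2$. The others contribute at most $2^L2^{2-2L}\le1$.

Since $\rho_t$ is nondecreasing in $t$, proving (13) reduces to bounding $(1-\chi_s(x,y))\rho_{s+1}(y)$ when $|\mathcal P_s|\ge2$. Let $w_1$ be a point of $\mathcal P_s$ nearest to $y$, and let $D$ be the distance from $y$ to $\mathcal P_s\setminus\{w_1\}$. Then

$$\rho_{s+1}(y)\le|y-w_1|+2d(w_1)\le5D .$$

Put $h=4|x-y|/D$. If $4Lh>1$, the bound is immediate, so assume $4Lh\le1$.

For $z\in\{x,y\}$, we have $\phi_s(z)=\psi(z)/|\psi(z)|$, where $\psi_{w_1}=1$ and, for the other $w\in\mathcal P_s$,

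$$\psi_w(z)=u_w(z)^L,\qquad u_w(z)=|z-w_1|/|z-w| .$$

Here $u_w(y)\le1$ and $|x-w|\ge D/2$, so $|u_w(x)-u_w(y)|\le h$. Consequently,

$$|\psi_w(x)-\psi_w(y)|\le Lh\,(u_w(y)+h)^{L-1}.$$

The last factor is at most $4e\,\psi_w(y)$ if $u_w(y)\ge\frac14$, and at most $2^{1-L}$ otherwise. As $|\psi(y)|\ge1$, we get $|\psi(x)-\psi(y)|\le12Lh|\psi(y)|$. Finally, $1-\chi_s(x,y)\le|\phi_s(x)-\phi_s(y)|\le24Lh$, which proves (13). ∎

### D. Arbitrary Sets

*Step 1: Coordinates.* Write $\mathcal M=\sum_{j\le r}\lambda_j\otimes\hat a_j\hat b_j^T+\mathcal E$ with $\|\mathcal E\|\le\ell$. Complete $\hat A$ and $\hat B$ to square matrices $A_*$ and $B_*$ by appending orthonormal bases of the orthogonal complements of their ranges. The matrices $U=A_*^{-1}A$ and $V=B_*^{-1}B$ have singular values in $[1/\kappa,\kappa]$.

For $c_1,\dots,c_r\in\mathbb R^K$, put

$$\Sigma=\sum_j\lambda_j\otimes e_je_j^T-\sum_ic_i\otimes u_iv_i^T,\qquad\text{so that}\qquad\mathcal R=\mathcal E+A_*\Sigma B_*^T .$$

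The least-squares coefficients for $(A,B)$ give $\|\Sigma\|\le2\ell$.

Let $x_j=\lambda_j/|\lambda_j|$, with $x_j=0$ if $\lambda_j=0$ or $j>r$. Apply Lemma 2 to $\mathcal P=\{0,\pm x_1,\dots,\pm x_r\}$ with $L=\lceil\log_2(2r+1)\rceil$.

*Step 2: Choice of the coefficients.* Entry $(j,i)$ of $\Sigma V^{+T}$ is a multiple of $x_j$ minus $U_{ji}c_i$. Hence, for any coefficients,

$$\sum_{j,i}U_{ji}^2\,\mathrm{dist}(c_i,\mathbb Rx_j)^2\le\kappa^2\|\Sigma\|^2, \tag{14}$$

and the same holds with $V$ in place of $U$.

Move each least-squares coefficient to a nearest point of $\bigcup_j\mathbb Rx_j$. Since $|u_i|\ge1/\kappa$, (14) bounds the total squared displacement by $4\kappa^4\ell^2$. We keep these new coefficients. They satisfy $\|\Sigma\|\lesssim\ell$, which is the first bound in (4). Write $c_i=\nu_iy_i$ with $\nu_i=|c_i|$ and $y_i\in\mathcal P$.

To deal with signs, put

$$U^\pm_{ji}=\tfrac12(1\pm\langle x_j,y_i\rangle)U_{ji},$$

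and define $V^\pm$ likewise. Then $U=U^++U^-$, and $\|U^\pm\|\le\kappa$ by (10). Here and below, the superscripts on $U^\pm$ and $V^\pm$ are signs. If $y$ is a unit vector and $x$ is a unit vector or zero, then $\frac12(1+\langle x,y\rangle)|x-y|\le\mathrm{dist}(y,\mathbb Rx)$. So (14) gives

$$\sum_{j,i}\nu_i^2(U^\pm_{ji})^2\,|\pm x_j-y_i|^2\lesssim\ell^2, \tag{15}$$

and likewise for $V^\pm$.

*Step 3: An auxiliary dictionary.* Let $\Theta_0$ consist of the normalized differences of distinct points of $\mathcal P$. Put

$$\mathsf H_j=\frac{1}{\sqrt{11L}}\big[x_j,\ H_1(x_j),\dots,H_L(x_j),\ H_1(-x_j),\dots,H_L(-x_j)\big],$$

so that $\|\mathsf H_j\|_F\le1$. Let $Z^1_k$ be block diagonal, its $j$th block being row $k$ of $\mathsf H_j$, for $j\le N_1$. Define $Z_k'^1$ in the same way with $j\le N_2$.

These sets are balanced, because $\sum_kZ^1_kZ_k^{1T}=\mathrm{diag}(\|\mathsf H_j\|_F^2)$ and $\sum_kZ_k^{1T}Z^1_k=\bigoplus_j\mathsf H_j^T\mathsf H_j$. An array with entries $\mathsf H_j\xi_{jl}$, or with entries $\mathsf H_l\xi_{jl}$, has atomic norm at most $(\sum_{j,l}|\xi_{jl}|^2)^{1/2}$. Steps 4 and 5 use this dictionary.

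*Step 4: Planar arrays.* Call $\mathcal G$ *planar* if $\mathcal G_{jl}\in\mathrm{span}\{x_j,x_l\}$ for all $j,l$. We claim that such an array satisfies

$$\|\mathcal G\|_{\rm at}\le CL^{3/2}\|\mathcal G\|. \tag{16}$$

It suffices to write each entry $g$ as $\mathsf H_j\xi+\mathsf H_l\xi'$ with $|\xi|,|\xi'|\le CL^{3/2}|g|$. This is clear if $x_j$ and $x_l$ are linearly dependent.

Otherwise, put $x=x_j$ and choose $z=\pm x_l$ with $\langle x,z\rangle\ge0$. Then $g=\alpha x+\alpha'(z-x)$, where $|\alpha'||z-x|\le\sqrt2|g|$ and $|\alpha|\le3|g|$. Let $t\ge1$ be the least level with $\chi_t(x,z)\ge\frac12$. By (13) with $s=t-1$, both $\rho_t(x)$ and $\rho_t(z)$ are at most $CL|x-z|$. Expressing $z-x$ by (12) proves the claim.

*Step 5: Decomposition of $\Sigma$.* The first sum in $\Sigma$ is planar. The second is the sum of four arrays, one for each choice of $\bar U=U^\pm$ and $\bar V=V^\pm$. Fix one choice, and let $\bar x_j=\pm x_j$ and $\bar z_l=\pm x_l$ carry the respective signs. The array has entries $\sum_i\nu_i\bar U_{ji}\bar V_{li}\,y_i$.

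Put $\chi_{-1}=0$ and

$$\pi_t=\chi_t-\chi_{t-1}=\chi_t(1-\chi_{t-1})-\chi_{t-1}(1-\chi_t), \tag{17}$$

so that $\sum_{t=0}^L\pi_t=1$. Split the sum of the products $\pi_t(x,y)\pi_{t'}(z,y)$ according to whether $t\le t'$. This gives $\alpha+\alpha'=1$, where

$$\alpha=\sum_t\pi_t(x,y)(1-\chi_{t-1}(z,y)),\qquad\alpha'=\sum_t\pi_t(z,y)(1-\chi_t(x,y)).$$

With $(x,y,z)=(\bar x_j,y_i,\bar z_l)$, substitute

$$y=(\alpha x+\alpha'z)+\alpha(y-x)+\alpha'(y-z).$$

The first term contributes a planar array. By (17) and the identity $\chi_0(x,y)(y-x)=0$, the rest is a signed sum of at most $4L$ arrays. Up to exchanging rows and columns, each has the form

$$\mathcal F_{jl}=\sum_i\nu_iX_{ji}Y_{li}\,\chi_t(\bar x_j,y_i)(y_i-\bar x_j),$$

where $t\ge1$, $s,s'\ge t-1$, and

$$X_{ji}=(1-\chi_s(\bar x_j,y_i))\bar U_{ji},\qquad Y_{li}=(1-\chi_{s'}(\bar z_l,y_i))\bar V_{li}.$$

By (10), $\|X\|,\|Y\|\le2\kappa$. Together with (15), this gives $\|\mathcal F\|\lesssim\ell$. By (13) and (15),

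$$\sum_{j,i}\nu_i^2X_{ji}^2\big(\rho_t(\bar x_j)^2+\rho_t(y_i)^2\big)+\sum_{l,i}\nu_i^2Y_{li}^2\rho_t(y_i)^2\lesssim L^2\ell^2 . \tag{18}$$

Now (12) splits $\mathcal F$ into two parts. The first is

$$\sum_{i,w}\omega_i\theta_{iw}\otimes f_{iw}g_{iw}^T,\qquad \omega_i=\nu_i\rho_t(y_i),\quad(f_{iw})_j=\phi_t(\bar x_j)_wX_{ji},\quad(g_{iw})_l=h_{iw}Y_{li}.$$

Here column $w$ of $H_t(y_i)$ is written as $h_{iw}\theta_{iw}$, where $h_{iw}$ is its norm and $\theta_{iw}\in\Theta_0\cup\{0\}$. The matrix $\sum f_{iw}f_{iw}^T$ has entries $\chi_t(\bar x_j,\bar x_{j'})(XX^T)_{jj'}$, so its norm is at most $4\kappa^2$. Also, $\sum g_{iw}g_{iw}^T\preceq5YY^T$. By (18), both $\sum\omega_i^2|f_{iw}|^2$ and $\sum\omega_i^2|g_{iw}|^2$ are $\lesssim L^2\ell^2$. This part is thus a central atom multiplied by a factor $\lesssim L\ell$.

The second part has entries $-H_t(\bar x_j)\xi_{jl}$, where

$$\xi_{jl}=\sum_i\nu_i\rho_t(\bar x_j)X_{ji}Y_{li}\,\phi_t(y_i).$$

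Summing over $l$ first, one coordinate of $\phi_t$ at a time, gives

$$\sum_{j,l}|\xi_{jl}|^2\le\|Y\|^2\sum_{j,i}\nu_i^2\rho_t(\bar x_j)^2X_{ji}^2\lesssim L^2\ell^2 .$$

By Step 3, this part has atomic norm $\lesssim L^{3/2}\ell$.

Adding all contributions, $\Sigma=\mathcal G+\mathcal F'$, where $\mathcal G$ is planar, $\|\mathcal F'\|\lesssim L\ell$ and $\|\mathcal F'\|_{\rm at}\lesssim L^{5/2}\ell$. Since $\|\mathcal G\|\le\|\Sigma\|+\|\mathcal F'\|\lesssim L\ell$, (16) gives $\|\Sigma\|_{\rm at}\lesssim L^{5/2}\ell$.

*Step 6: The final dictionary.* Apply Lemma 1 to $\mathcal E$, keep $\Theta_0$, and put

$$Z_k=\tfrac1{\sqrt2}\,[Z_k^0,\ \kappa^{-1}A_*Z_k^1],\qquad Z'_k=\tfrac1{\sqrt2}\,[Z_k'^0,\ \kappa^{-1}B_*Z_k'^1].$$

This dictionary does not depend on $(A,B)$, and its size is at most $(2N)^C$. Each atom used in Steps 4 and 5 is sent by $\mathcal X\mapsto A_*\mathcal XB_*^T$ to a new atom multiplied by at most $\sqrt2\kappa^2$. Also, $\|\mathcal E\|_{\rm at}\le C\ell$. Thus $\|\mathcal R\|_{\rm at}\lesssim L^{5/2}\ell$. ∎

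## APPENDIX D
## PROOF OF PROPOSITION 7

We use two published facts.

- A polynomial of degree at most $h$ in Gaussian variables satisfies $\|f\|_q\le(q-1)^{h/2}\|f\|_2$ for $q\ge2$ [18, Th. 5.10].
- If $\mathbb E\,yy^T=I$ and $y_1,\dots,y_n$ are independent copies of $y$, then
$$\mathbb E\Big\|\frac1n\sum_jy_jy_j^T-I\Big\|\le C\sqrt{\frac{\log n}n}\,\big(\mathbb E|y|^{\log n}\big)^{1/\log n}$$
whenever the right side is less than one [19, Th. 1].

*Accuracy.* The first stage follows the argument of [7]. Unfold $\mathcal M$ into a $K\times N^2$ matrix $\mathbf M$. Its columns lie in $\mathcal V=\bigoplus_{h=1}^{R-2}\mathrm{Sym}^h(\mathbb R^N)$.

The matrix (5) equals $\sum_k\zeta_kM_k$ with $\zeta=(\sqrt{2/h!}\,\mathrm{Re}\,z^{\otimes h})_h$. Wick's formula gives $\mathbb E\langle\zeta,v\rangle^2=|v|^2$ for $v\in\mathcal V$. Put $\Delta'=m_1^{-1}\sum_j\zeta(z_j)\zeta(z_j)^T-I$ on $\mathcal V$. By the first fact,

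$$\mathbb E\langle v,\Delta'v'\rangle^2\le9^R|v|^2|v'|^2/m_1 .$$

Write $\mathbf M=\mathbf M_1+\mathbf M_2$, where $\mathbf M_1$ is a best approximation of rank at most $N$. Let $P$ project onto the range of $\mathbf M_1$, and put $e=\|\mathbf M_2\|_F$.

Fix $\eta>0$ and take $m_1=\lceil C'N\log^{R-1}(2N)\rceil$, with $C'$ large in terms of $R,\eta,\delta$. The variance bound, the two cited facts and Markov's inequality give, with probability at least $1-\delta/2$,

$$\|P\Delta'P\|\le\eta,\quad\|P\Delta'\mathbf M_2\|_F\le\eta e,\quad|\mathrm{tr}\,\mathbf M_2^T\Delta'\mathbf M_2|\le\eta e^2,\quad\|\mathbf M_2^T\Delta'\mathbf M_2\|_F\le\frac{\eta e^2}{\sqrt N}.$$

Either criterion has the form $J=\|\mathbf MX\|_F^2$, with $\mathrm{rank}(I-X)\le N$ and $\|X\|\le2\kappa^2$. Therefore $e^2\le J$, $\|\mathbf M_1X\|_F^2\lesssim J$ and $\|XX^T-I\|_F\lesssim\sqrt N$. Expanding $\mathrm{tr}(X^T\mathbf M^T\Delta'\mathbf MX)$ shows that the first stage changes $J$ by an amount $\lesssim\eta J$, uniformly in $X$.

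Choose $\eta$ so that this change is at most $\varepsilon J/3$. Then apply Proposition 1 to both criteria, with parameters $\varepsilon/3$ and $\delta/4$.

*Cost.* Let $\mathbf x_1,\dots,\mathbf x_T$ be the samples. Put

$$w_t(\tau)=\frac{\exp(\tau z^T\mathbf x_t)}{\sum_s\exp(\tau z^T\mathbf x_s)},\qquad\mu(\tau)=\sum_tw_t(\tau)\mathbf x_t .$$

The Hessian of the empirical cumulant generating function at $\tau z$ is $\sum_tw_t\mathbf x_t\mathbf x_t^T-\mu\mu^T$. Its derivative of order $q-2$ at $\tau=0$ is $\mathsf C_q(\cdot,\cdot,z,\dots,z)$. Using truncated power series, we therefore obtain

$$M(z)=\sum_t\omega_t(z)\mathbf x_t\mathbf x_t^T-\Xi(z),$$

where the weights $\omega_t(z)$ and the matrix $\Xi(z)$ cost $O(TN+N^2)$ operations.

Apply $\Phi$ to the weights and to the matrices $\Xi(z_j)$ first, and only then form the $m$ sums over $t$. The total cost is

$$O\big(m_1(TN+N^2)+mm_1(T+N^2)+mTN^2\big),$$

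which is within the stated bound. ∎
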